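\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\W}{\mathcal{W}}

\title{Risk Bounds of Iterative Hard Thresholding without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give an elementary proof of the main excess risk bound of Yuan and Li for Iterative Hard Thresholding (IHT). Their theorem states that IHT with sparsity level $k$, run on $n$ samples in dimension $p$, has sparse excess risk $\tilde{\mathcal O}(n^{-1/2}\sqrt{k\log(n)\log(p)})$. It was proved by combining an auxiliary regularized estimator, a sharp concentration theorem for uniformly stable algorithms, and a convergence theorem for IHT. Our proof invokes none of these. It shows that: 1) the assumptions bound the diameter of the sparse feasible set; 2) each IHT step contracts one potential function; and 3) Hoeffding's inequality on a single net then gives the theorem, with its dependence on every parameter. A few more lines give a fast rate $\tilde{\mathcal O}(n^{-1}k\log(np/k))$ for misspecified models, with no strong-signal condition.
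\end{abstract}

\section{Introduction}

Our subject is the sparsity-constrained stochastic program
\[
\min_{w\in\W} F(w):=\mathbb E_{\xi\sim D}[\ell(w;\xi)]\quad\text{subject to }\|w\|_0\le k.
\]
The loss $\ell(\cdot;\xi):\mathbb R^p\to[0,\infty)$ is convex, and the domain $\W\subseteq\mathbb R^p$ is closed, convex and contains the origin. The distribution $D$ is seen only through an i.i.d.\ sample $S=\{\xi_i\}_{i=1}^n$, whose empirical risk is $F_S(w):=\frac1n\sum_{i=1}^n\ell(w;\xi_i)$. Iterative Hard Thresholding (IHT)~\cite{BD} looks for a sparse vector of small empirical risk by the recursion
\begin{equation}\label{eq:iht}
w^{(0)}=0,\qquad w^{(t)}=\mathrm H_k\big(w^{(t-1)}-\eta\nabla F_S(w^{(t-1)})\big).
\end{equation}
Here $\mathrm H_k$ retains $k$ coordinates of largest magnitude and zeroes the others. Any rule may be used for ties.

\subsection{Problem and motivation}

Let $\bar w$ minimize $F$ among the $\bar k$-sparse points of $\W$, where $\bar k\le k$. The model may be misspecified, so $\nabla F(\bar w)$ need not vanish. Suppose that the loss is $G$-Lipschitz and at most $M$, and that with high probability $F_S$ is smooth and $\mu$-strongly convex along sparse directions. The main theorem of Yuan and Li~\cite[Theorem~1]{YL} bounds the \emph{sparse excess risk} $F(w)-F(\bar w)$ of the refitted IHT output, for $k/\bar k$ large enough, by
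\begin{equation}\label{eq:YL}
\mathcal O\left(\frac{G^{3/2}M^{1/4}}{\mu^{3/4}}\sqrt{\frac{\log(n)(\log(1/\delta)+k\log(p/k))}{n}}+M\sqrt{\frac{\log(1/\delta)}{n}}\right),
\end{equation}
where $\delta$ is the confidence parameter. No radius of $\W$ appears. The unusual exponents come from balancing the stability of a regularized estimator against its bias, and so the bound looks tied to stability theory. This leads to the following question.

\begin{tcolorbox}[boxrule=1pt]
\emph{Can the bound~\eqref{eq:YL}, with the same dependence on $G$, $M$ and $\mu$, be proved from first principles?}
\end{tcolorbox}

\subsection{Overview of the proof and main results}

It can, by three short lemmas.

The first explains the exponents. A strongly convex function cannot stay bounded, or Lipschitz, on a long segment. Hence the $k$-sparse part of $\W$ has diameter at most $\sqrt{8M/\mu}$ and also at most $4G/\mu$. \emph{Up to a numerical factor, the leading coefficient in~\eqref{eq:YL} is $G$ times the geometric mean of these two numbers.}

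The second handles optimization. Each IHT step contracts the potential
\begin{equation}\label{eq:potential}
\Phi(w):=F_S(w)-F_S(\bar w)+\frac\mu4\|w-\bar w\|^2,
\end{equation}
in the sense that $\Phi(w^{(t)})\le q\,\Phi(w^{(t-1)})$ for a fixed $q\in(0,1)$, whatever the sign of $\Phi$.

The third handles generalization. It is Hoeffding's inequality applied at the points of one net.

Discarding the quadratic term of $\Phi$ gives~\eqref{eq:YL}; this is Theorem~\ref{thm:main}. Keeping it gives a fast rate; this is Theorem~\ref{thm:fast}. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Result & Risk Bound & Probabilistic Tool & Strong Signal\\
\hline
\cite[Theorem 1]{YL} & $\sqrt{k\log(n)\log(p/k)/n}$ & Sharp stability bound & Not needed\\
\hline
Theorem~\ref{thm:main} & $\sqrt{k\log(np/k)/n}$ & Hoeffding & Not needed\\
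\hline
\cite[Theorem 3]{YL} & $k(\log^3(n)+\log(p/k))/n$ & Local Rademacher complexity & Needed\\
\hline
Theorem~\ref{thm:fast} & $k\log(np/k)/n$ & Hoeffding & Not needed\\
\hline
\end{tabular}
\caption{Orders of the sparse excess risk of IHT in $n$, $k$ and $p$, for misspecified models.}\label{tab}
\end{table}

\subsection{Paper organization}

Section~\ref{sec:related} credits the earlier work that we draw on. Sections~\ref{sec:main} and~\ref{sec:fast} state the two theorems, Section~\ref{sec:discussion} compares our argument with existing ones, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:lemmas} proves the three lemmas, and Appendix~\ref{app:proofs} deduces the theorems from them.

\section{Related Work}\label{sec:related}

\textbf{Stability and generalization.} Uniform stability is due to Bousquet and Elisseeff~\cite{BE}. Nearly optimal tail bounds were obtained by Feldman and Vondr\'ak~\cite{FV} and by Bousquet, Klochkov and Zhivotovskiy~\cite{BKZ}, and the latter bound is the one used in~\cite{YL}. Nguyen-Cung and Nguyen~\cite{NN1,NN2} recently removed its remaining $\log n$ factor. We use none of these results.

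\textbf{Uniform convergence with sparsity.} Combining a net with Hoeffding's inequality is a classical way to treat Lipschitz losses on a bounded domain; see, e.g.,~\cite{SSSS}. Yuan and Li gave a sparse uniform convergence bound in~\cite[Theorem~2]{YL20}, and they mention this route in the conclusions of~\cite{YL}. Our Lemma~\ref{lem:net} is the classical argument, centered at $\bar w$.

\textbf{Convergence of IHT.} Jain, Tewari and Kar~\cite{JTK} proved linear convergence in objective value under a relaxed sparsity level. Liu and Barber~\cite{LB} found a shorter proof through the relative concavity of $\mathrm H_k$, which de Vazelhes, Yuan and Gu~\cite{VYG} recast as a three-point lemma. Inequalities~\eqref{eq:model}--\eqref{eq:step} below come from these two works, and we reprove them. Potentials that add a squared distance to an objective gap are standard in convex optimization~\cite{BG}. We have not seen the contraction of~\eqref{eq:potential} stated for IHT.

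\textbf{Fast rates from offsets.} Liang, Rakhlin and Sridharan~\cite{LRS} showed that an estimator attains a fast rate when it beats the comparator empirically by a quadratic margin. Kanade, Rebeschini and Va\v skevi\v cius~\cite{KRV} developed this ``offset condition'' into a general high-probability theory. Theorem~\ref{thm:fast} applies their idea to IHT. At fixed points of IHT, such a margin is implicit in~\cite[Section~3.2]{LB}.

\section{Sparse Excess Risk Bound of IHT}\label{sec:main}

\subsection{Preliminaries}

Norms are Euclidean, and $\W_k:=\{w\in\W:\|w\|_0\le k\}$. We take $n\ge2$ and $4k\le p$, as the statement in~\cite{YL} implicitly does. The following are Assumptions 1--3 of that paper, with $\mu=\mu_{4k}$, $L=L_{4k}$ and $\kappa:=L/\mu$.

\begin{assumption}\label{as:loss}
For every $\xi$, the loss $\ell(\cdot;\xi)$ is $G$-Lipschitz and at most $M$ on $\W$.
\end{assumption}

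\begin{assumption}\label{as:rsc}
For some $\delta_n'\in(0,1)$, with probability at least $1-\delta_n'$ the sample satisfies
\begin{equation}\label{eq:rsc}
\frac\mu2\|y-w\|^2\le F_S(y)-F_S(w)-\langle\nabla F_S(w),y-w\rangle\le\frac L2\|y-w\|^2
\quad\text{whenever }\|y-w\|_0\le4k.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:k}
The sparsity levels satisfy $k\ge32\kappa^2\bar k$.
\end{assumption}

The estimator studied in~\cite{YL} is the \emph{refit} $\tilde w^{(T)}$, which minimizes $F_S$ over the points of $\W$ supported in $\supp(w^{(T)})$. The recursion~\eqref{eq:iht} does not project onto $\W$, and~\cite{YL} treats the inequality
\begin{equation}\label{eq:refit}
F_S(\tilde w^{(T)})\le F_S(w^{(T)})
\end{equation}
as holding by definition. We adopt the same convention; see Remark~\ref{rem:domain}. Finally, put
\[
R:=\min\left\{\frac{4G}{\mu},\sqrt{\frac{8M}{\mu}}\right\},\qquad
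\Lambda:=k\log\frac{3enp}{k}+\log\frac1\delta,\qquad
N:=\frac{n}{k\log(n)\log(p/k)}.
\]

\subsection{A diameter induced risk bound}

The next result contains~\cite[Theorem~1]{YL}, with explicit constants.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:loss}--\ref{as:k} hold, let $\eta=\frac{2}{3L}$, and let $\delta\in(0,1-\delta_n')$. With probability at least $1-\delta-\delta_n'$, for every $T\ge0$ and every $w\in\W_k$ with $F_S(w)\le F_S(w^{(T)})$,
\begin{equation}\label{eq:main}
F(w)-F(\bar w)\le GR\left(\sqrt{\frac{2\Lambda}{n}}+\frac4n+2e^{-T/(3\kappa)}\right).
\end{equation}
In particular, on the same event, for every $T\ge\frac32\kappa\log N$,
\begin{equation}\label{eq:main2}
F(\tilde w^{(T)})-F(\bar w)\le40\,\frac{G^{3/2}M^{1/4}}{\mu^{3/4}}\sqrt{\frac{\log(n)(\log(1/\delta)+k\log(p/k))}{n}}.
\end{equation}
\end{theorem}

\begin{proof}[Proof in sketch]
The set $\W_k$ has diameter at most $R$ (Lemma~\ref{lem:diam}). Contraction of $\Phi$ bounds the empirical excess risk by the last term of~\eqref{eq:main} (Lemma~\ref{lem:potential}). Passing to the population risk costs the first two terms (Lemma~\ref{lem:net}). To get~\eqref{eq:main2}, bound the minimum that defines $R$ by a geometric mean. Appendix~\ref{app:main} has the complete proof.
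\end{proof}

\begin{remark}[Iteration count]
The count in~\cite{YL} is of order $\kappa\log(NM)$, which is at least ours when $M\ge1$. That count is chosen there to leave an optimization error $\mathcal O(N^{-1/2})$, which is then absorbed into~\eqref{eq:YL}. For $M<1$ we obtain the same error from the same count. Indeed, by~\eqref{eq:decay} the last term of~\eqref{eq:main} can be replaced by $3Me^{-T/(3\kappa)}$. For $T\ge3\kappa\log(NM)$ this is at most $3\min\{1,1/N\}\le3N^{-1/2}$.
\end{remark}

\begin{remark}[The domain]\label{rem:domain}
Inequality~\eqref{eq:refit} is automatic if $w^{(T)}\in\W$, or if the constraint $\W$ is inactive in the refit. It is not used for~\eqref{eq:main}. Some such convention is necessary for any statement about the refit. For example, let $\W$ be the segment $[0,e_1]$, let $\bar k=1$, and let $\ell(w;\xi)=\frac12\|w-c\|^2$ with $c=e_1+2(e_2+\dots+e_{k+1})$. Then IHT never selects the first coordinate, so the refit is $0$ and its excess risk is $1/2$ for all $n$.
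\end{remark}

\section{A Fast Rate without Strong-Signal Conditions}\label{sec:fast}

The proof of Theorem~\ref{thm:main} throws away the quadratic term of $\Phi$. That term can instead be used to absorb the sampling error.

\begin{theorem}\label{thm:fast}
In the setting of Theorem~\ref{thm:main}, the following holds with probability at least $1-\delta-\delta_n'$. For every $T\ge3\kappa\log n$ with $w^{(T)}\in\W$, both $w=w^{(T)}$ and $w=\tilde w^{(T)}$ satisfy
\[
F(w)-F(\bar w)\le\frac{3G^2}{\mu n}\left(k\log\frac{3enp}{k}+\log\frac1\delta+8\right).
\]
\end{theorem}

\begin{proof}[Proof in sketch]
Let $r=\|w-\bar w\|$. Up to errors of order $GR/n$, the empirical excess risk is at most $-\mu r^2/6$ and the sampling error is at most $Gr\sqrt{2\Lambda/n}$. Their sum is at most $3G^2\Lambda/(\mu n)$ for every $r$. Appendix~\ref{app:fast} has the complete proof.
\end{proof}

\begin{remark}
The fast rate in~\cite[Theorem~3]{YL} goes through support recovery. It requires every nonzero entry of $\bar w$ to exceed a threshold of order $\mu^{-1}\sqrt k\,\big(\|\nabla F(\bar w)\|_\infty+G\sqrt{\log(p/\delta)/n}\big)$. Theorem~\ref{thm:fast} has no such requirement. Its denominator is $\mu$, whereas theirs is the restricted strong convexity constant of $F$, which may be larger. So neither statement formally contains the other.
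\end{remark}

\section{Discussions}\label{sec:discussion}

\subsection{Comparison with the stability proof}

\textbf{Generalization.} On each support, the proof in~\cite{YL} introduces a regularized minimizer and shows that it is uniformly stable. It then applies the theorem of~\cite{BKZ}, bounds the distance to the unregularized minimizer, and tunes the regularization strength. The hard step is the cited theorem, a moment inequality for sums of dependent variables. Substituting~\cite{NN1,NN2} sharpens that step but leaves the argument dependent on a theorem of the same kind. Here all five steps are replaced by Lemmas~\ref{lem:diam} and~\ref{lem:net}, in which only averages of independent bounded scalars occur. The regularizer was needed because~\eqref{eq:rsc} can fail on some samples. We never compare two samples, so that difficulty does not arise.

\textbf{Optimization.} The proof in~\cite{YL} quotes the convergence theorem of~\cite{JTK}. The shortest proofs of that theorem known to us~\cite{LB,VYG} reach~\eqref{eq:step} and then form a weighted telescoping sum over all iterations. Lemma~\ref{lem:potential} replaces the sum by one addition of two inequalities. It also retains the quadratic term at the last iterate, which is what Theorem~\ref{thm:fast} needs.

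\subsection{Comparison with uniform convergence bounds}

The bound in~\cite[Theorem~2]{YL20} depends on an assumed radius of $\W$ and is stated for a bounded range of sample sizes. It therefore does not give~\eqref{eq:YL}. The missing step is Lemma~\ref{lem:diam}, which extracts a radius from the hypotheses already made. With that radius, uniform convergence is at least as sharp as~\eqref{eq:YL}. In~\eqref{eq:main}, a minimum replaces the geometric mean, $\log n$ is added to $\log(p/k)$ instead of multiplying it, and the term $M\sqrt{\log(1/\delta)/n}$ is absent.

\section{Conclusions}\label{sec:conclusion}

The main risk bound of Yuan and Li follows from a midpoint inequality, a one-step contraction and Hoeffding's inequality. The same three facts give a fast rate with no condition on signal strength. The proofs use only $k\ge9\kappa^2\bar k$, and they apply to any fixed $\bar k$-sparse comparator in $\W$. We have not revisited Theorems~2 and~4 of~\cite{YL}, which rest on different hypotheses, namely IHT-stability of $F$ and a well-specified model.

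\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Three auxiliary lemmas}\label{app:lemmas}

The hypotheses of Theorem~\ref{thm:main} are in force throughout. The only result we quote is Hoeffding's inequality~\cite{H}: if $X_1,\dots,X_n$ are i.i.d.\ with values in $[-b,b]$ and $s>0$, then $\mathbb P\big(\mathbb EX_1-\frac1n\sum_iX_i>bs\big)\le e^{-ns^2/2}$.

\begin{lemma}[Diameter]\label{lem:diam}
The set $\W_k$ has diameter at most $R$.
\end{lemma}

\begin{proof}
Since $\delta_n'<1$, some sample $S$ satisfies~\eqref{eq:rsc}. Let $u,v\in\W_k$, and let $m\in\W$ be their midpoint. Apply the lower bound in~\eqref{eq:rsc} to $(y,w)=(u,m)$ and $(v,m)$, and add. The gradient terms cancel, and Assumption~\ref{as:loss} gives
\[
\frac\mu4\|u-v\|^2\le F_S(u)+F_S(v)-2F_S(m)\le\min\{G\|u-v\|,\,2M\}.\qedhere
\]
\end{proof}

\begin{lemma}[Contraction]\label{lem:potential}
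If $S$ satisfies~\eqref{eq:rsc}, then the potential~\eqref{eq:potential} obeys
\begin{equation}\label{eq:decay}
\Phi(w^{(T)})\le\min\{2GR,\,3M\}\,e^{-T/(3\kappa)}\qquad\text{for all }T\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta:=\eta\mu/2=1/(3\kappa)\le1/3$, so that $\bar k\le\theta^2k$. Consider one step from a $k$-sparse vector $w$, and write $z=w-\eta\nabla F_S(w)$ and $v=\mathrm H_k(z)$. For any $k$-sparse $y$, use the upper bound in~\eqref{eq:rsc} at $v$ and the lower bound at $y$. Since $\eta L\le1$,
\begin{align}
2\eta\big(F_S(v)-F_S(y)\big)&\le2\eta\langle\nabla F_S(w),v-y\rangle+\|v-w\|^2-2\theta\|y-w\|^2\notag\\
&=\|v-z\|^2-\|y-z\|^2+(1-2\theta)\|y-w\|^2.\label{eq:model}
\end{align}
As $v$ is a nearest $k$-sparse vector to $z$, the choice $y=w$ shows that $F_S(v)\le F_S(w)$.

Next take $y=\bar w$. Let $J$ be the set of $k$ retained coordinates, $I=\supp(\bar w)$, $P=I\setminus J$ and $Q=J\setminus I$. Then $|P|\le\theta^2k-|I\cap J|\le\theta^2|Q|$. No entry of $z_P$ is larger in magnitude than any entry of $z_Q$, so $\|z_P\|\le\theta\|z_Q\|$. The vector $\bar w-v$ equals $\bar w_P$ on $P$ and $-z_Q$ on $Q$, whence
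\begin{equation}\label{eq:concavity}
2\langle z-v,\bar w-v\rangle=2\langle z_P,\bar w_P\rangle\le\theta\big(\|z_Q\|^2+\|\bar w_P\|^2\big)\le\theta\|v-\bar w\|^2.
\end{equation}
Equivalently, $\|v-z\|^2-\|\bar w-z\|^2\le-(1-\theta)\|v-\bar w\|^2$. Thus~\eqref{eq:model} yields
\begin{equation}\label{eq:step}
2\eta\big(F_S(v)-F_S(\bar w)\big)+(1-\theta)\|v-\bar w\|^2\le(1-2\theta)\|w-\bar w\|^2.
\end{equation}
Multiply by $\mu/4$, which turns $2\eta$ into $\theta$. Then add $1-2\theta$ times the descent inequality $F_S(v)-F_S(\bar w)\le F_S(w)-F_S(\bar w)$. The result is
\[
(1-\theta)\,\Phi(v)\le(1-2\theta)\,\Phi(w).
\]
Hence $\Phi(w^{(T)})\le q^T\Phi(0)$ with $q=\frac{1-2\theta}{1-\theta}\in(0,e^{-\theta}]$. Finally, $\|\bar w\|\le R$ by Lemma~\ref{lem:diam}, so $\Phi(0)\le\min\{GR,M\}+\mu R^2/4\le\min\{2GR,3M\}$.
\end{proof}

\begin{lemma}[Deviation]\label{lem:net}
Let $s:=\sqrt{2\Lambda/n}$. With probability at least $1-\delta$, every $w\in\W_k$ satisfies
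\[
\Delta(w):=\big(F(w)-F(\bar w)\big)-\big(F_S(w)-F_S(\bar w)\big)\le Gs\|w-\bar w\|+\frac{4GR}{n}.
\]
\end{lemma}

\begin{proof}
The function $\Delta$ is $2G$-Lipschitz on $\W$ and vanishes at $\bar w$, so we may assume $s\le2$.

For each set $J$ of $k$ coordinates, fix a maximal $(R/n)$-separated subset of $\{w\in\W:\supp(w)\subseteq J\}$. The open balls of radius $R/(2n)$ in $\mathbb R^J$ around its points are disjoint. By Lemma~\ref{lem:diam} they lie in the ball of radius $R+R/(2n)$ around $0$, so by volume there are at most $(2n+1)^k$ of them. The union of these subsets over $J$ is a deterministic $(R/n)$-net of $\W_k$, of size at most $\binom pk(3n)^k\le(3enp/k)^k=\delta e^{\Lambda}$.

For a net point $v$, we have $|\ell(v;\xi_i)-\ell(\bar w;\xi_i)|\le G\|v-\bar w\|$. By Hoeffding's inequality, $\Delta(v)>Gs\|v-\bar w\|$ has probability at most $e^{-\Lambda}$. So with probability at least $1-\delta$, the $4G$-Lipschitz function $w\mapsto\Delta(w)-Gs\|w-\bar w\|$ is nonpositive on the whole net. It is then at most $4GR/n$ on $\W_k$.
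\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

We work on the event where both~\eqref{eq:rsc} and the conclusion of Lemma~\ref{lem:net} hold. Its probability is at least $1-\delta-\delta_n'$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $w\in\W_k$ satisfy $F_S(w)\le F_S(w^{(T)})$. Then $F_S(w)-F_S(\bar w)\le\Phi(w^{(T)})$, and the three lemmas give
\[
F(w)-F(\bar w)\le\Delta(w)+\Phi(w^{(T)})\le GRs+\frac{4GR}{n}+2GRe^{-T/(3\kappa)}.
\]
This is~\eqref{eq:main}, and by~\eqref{eq:refit} it applies to $w=\tilde w^{(T)}$. A minimum is at most the geometric mean, so
\[
GR\le G\left(\frac{4G}{\mu}\right)^{1/2}\left(\frac{8M}{\mu}\right)^{1/4}\le\frac{4G^{3/2}M^{1/4}}{\mu^{3/4}}.
\]
Let $x$ denote the square root in~\eqref{eq:main2}. Since $n\ge2$ and $p/k\ge4$, we have $1/n\le x$ and $\log(3enp/k)\le5\log(n)\log(p/k)$, so that $s\le\sqrt{10}\,x$. The condition on $T$ gives $e^{-T/(3\kappa)}\le N^{-1/2}\le x$. The bracket in~\eqref{eq:main} is therefore at most $(\sqrt{10}+6)x\le10x$, which proves~\eqref{eq:main2}.
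\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

\begin{proof}
Both choices of $w$ satisfy
\[
F_S(w)+\frac\mu2\|w-w^{(T)}\|^2\le F_S(w^{(T)}).
\]
This is trivial for $w=w^{(T)}$. The refit minimizes $F_S$ over a convex set containing $w^{(T)}$, so for $w=\tilde w^{(T)}$ we have $\langle\nabla F_S(w),w^{(T)}-w\rangle\ge0$, and the inequality follows from~\eqref{eq:rsc}.

Put $r=\|w-\bar w\|$. The triangle inequality and $\frac16(a+b)^2\le\frac12a^2+\frac14b^2$ now give
\[
F_S(w)-F_S(\bar w)+\frac\mu6r^2\le\Phi(w^{(T)})\le\frac{2GR}{n},
\]
where the last step uses Lemma~\ref{lem:potential} and $T\ge3\kappa\log n$. Adding the bound of Lemma~\ref{lem:net}, maximizing over $r$, and using $R\le4G/\mu$, we obtain
\[
F(w)-F(\bar w)\le Gsr-\frac\mu6r^2+\frac{6GR}{n}\le\frac{3G^2s^2}{2\mu}+\frac{24G^2}{\mu n}=\frac{3G^2(\Lambda+8)}{\mu n}.\qedhere
\]
\end{proof}

\end{document}
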